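# The Porous Medium Flow in High Dimensions Is a Stopped Heat Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the porous medium equation explicitly in high dimensions, up to a Wasserstein error that tends to zero as the dimension $d$ grows. Start a Brownian particle from the initial distribution, and stop it when the solution of the *linear* heat equation at its position falls below a given level. For every exponent $m>1$ and every initial measure with finite second moment, the law of the stopped particle is within $O(\log d/\sqrt d)$ of the solution at time one. The relative error is $O(\log d/d)$, and this rate is sharp for the formula. The proof rests on a pointwise formula of Lax–Oleinik type, valid up to a time factor of optimal order $d^m$. We obtain a training-free sampler with $O(d\log d)$ steps, a superposition principle, closed forms for log-concave mixtures, and an extension to flows with potential and interaction energies.

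## 1. Introduction

Many evolution equations for probability densities are Wasserstein gradient flows (WGFs) [16, 21]. The Fokker–Planck equation and aggregation equations with smooth kernels can be sampled in high dimensions by simulating particles. Nonlinear diffusion is harder. The diffusivity of a particle depends on the unknown density at its position, and density estimation suffers from the curse of dimensionality.

Let $\mathcal P_2$ be the probability measures on $\mathbb R^d$ with finite second moment, equipped with the Wasserstein distance $W_2$. The model case is the porous medium equation (PME) with $m>1$,
$$\partial_t\rho=\Delta\rho^m=-\operatorname{grad}_W\mathcal U(\rho),\qquad \mathcal U(\rho)=\frac1{m-1}\int\rho^m\,dx,\qquad \rho_0\in\mathcal P_2. \tag{1.1}$$
Jin, Liu, Wu, Ye and Zhou [15] simulate (1.1) with neural push-forward maps, a method they call parameterized WGF (PWGF). Their Wasserstein error bound contains an unknown projection error and assumes a Lipschitz condition that $\mathcal U$ violates. They also note that the solution is unknown even when $\rho_0$ is a mixture of two Gaussians.

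Our goal is to describe the solution in high dimensions for all initial data. Let $P_s=e^{s\Delta}$ and $p_s=P_s\rho_0$. Let $B$ be a Brownian motion with generator $\Delta$ and $B_0\sim\rho_0$. Put
$$\beta=\frac1{d(m-1)+2},\qquad \alpha=d\beta,\qquad \tau_\ell=\inf\{s>0:\ p_s(B_s)<\ell\}.$$
Our main result, Theorem 3.7, is that
$$W_2\big(\rho_t,\ \operatorname{Law}(B_{\tau_\ell})\big)\le C_m\,t^\beta\,\frac{\log d}{\sqrt d},\qquad \ell=t^{-\alpha}, \tag{1.2}$$
for all $d\ge3$, $t>0$ and $\rho_0\in\mathcal P_2$. The standard deviation of $\rho_t$ is at least $c_m t^\beta\sqrt d$, so the relative error is $O(\log d/d)$. The exponent $m$ enters the formula only through $\ell$. In high dimensions, all porous medium equations therefore trace nearly the same curve.

Four further results accompany (1.2).

(i) The density and the free boundary are determined pointwise by the heat flow, up to factors polynomial in $d$ (Theorem 3.2, Corollary 3.3).

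(ii) A sample costs $O(d\log d)$ rough evaluations of the heat flow (Theorem 4.1). With only samples and point values of $\rho_0$, exponentially many calls are necessary (Proposition 4.3).

(iii) WGFs that also have potential and interaction energies reduce to linear equations, with relative error tending to zero (Theorem 4.2).

(iv) The flow is asymptotically additive over mixtures with $e^{o(d)}$ components. This gives closed forms for the types of mixtures considered in [15] (Corollary 5.1).

## 2. Related work

Neural solvers for high-dimensional nonlinear diffusion include [15, 18, 26]. The error bounds we know for such methods are conditional on a residual, a projection error, or the outcome of training; see also the recent analysis [19]. Multilevel Picard methods provably avoid the curse of dimensionality for semilinear equations [14], but (1.1) is quasilinear and degenerate. It can be represented by a diffusion whose coefficient depends on its own density [5], which leaves that density to be computed.

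The closest asymptotic theory is the mesa limit $m\to\infty$ in fixed dimension [9, 12], for which Wasserstein rates are proved in [1, 11]. That limit is another nonlinear free boundary problem. Here $m$ is fixed, $d\to\infty$, and the approximation is explicit. We are not aware of earlier results in this regime for general data.

In fixed dimension, the estimates of Aronson and Caffarelli [4] and of Bénilan, Crandall and Pierre [6] relate $\rho_t$ to the mass of $\rho_0$ in balls, with dimension-dependent constants. A factor $C^d$ in mass changes lengths by a constant factor, so (1.2) requires much finer control of these constants.

Several of our tools are classical. Representing balayage by stopped Markov processes goes back to Rost [22], and Burkholder [8] studied Brownian stopping times in high dimensions. Our verification argument is standard in stochastic control; see [13] for a related link between the PME and costs on quadratic variation. We use the Monge–Ampère equation as in [10, 20]. The splitting in Section 4.2 is the forward–backward scheme of [23].

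## 3. Linearization of the porous medium flow

We first recall the properties of (1.1) that we need. We then compare its time integral pointwise with an explicit function, and convert that comparison into a Wasserstein estimate.

### 3.1. Background on the porous medium flow

Throughout, $d\ge3$ and $q=1/(m-1)$. Unless stated otherwise, the positive constants $C,c$ depend only on $m$ and may change between lines. We write $\rho_t=\Phi_t\rho_0$ and use four standard facts.

**(F1)** [2, Ch. 11] The map $\Phi_t$ is a $W_2$-contraction, and
$$W_2^2(\Phi_h\mu,\sigma)\le W_2^2(\mu,\sigma)+2h\,\mathcal U(\sigma),\qquad \mu,\sigma\in\mathcal P_2. \tag{3.1}$$

**(F2)** [3, 24] The solution is continuous for $t>0$, each $\rho_t$ is uniformly continuous, and $t\mapsto t^q\rho_t(x)$ is nondecreasing.

**(F3)** [6, 24] Bounded solutions obey the comparison principle. Data that are smooth, bounded with all derivatives, and bounded away from zero give solutions with the same properties on finite time intervals.

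**(F4)** [25, Ch. 2] For $1\le r\le\infty$ we have $\|\rho_t\|_r\le\|\mathcal B_t\|_r$, where $\mathcal B_t=\Phi_t\delta_0$ is the Barenblatt solution.

Explicitly, with $\omega_d$ the volume of the unit ball,
$$\mathcal B_t(x)=t^{-\alpha}\Big(\frac{\beta}{2mq}\big(R^2-t^{-2\beta}|x|^2\big)\Big)_+^q,\qquad \Big(\frac{\beta R^2}{2mq}\Big)^q\omega_dR^d=\frac{\Gamma(\frac d2+q+1)}{\Gamma(\frac d2+1)\Gamma(q+1)}.$$
Under $\mathcal B_1$, the variable $|x|^2/R^2$ has the Beta$(d/2,q+1)$ law, whose mean is $1-O(1/d)$. With $R_0=\sqrt{d/(2\pi e)}$, Stirling's formula gives
$$\omega_dR^d\asymp d^q,\qquad R=R_0\Big(1+\big(q+\tfrac12\big)\frac{\log d}{d}+O\big(\tfrac1d\big)\Big). \tag{3.2}$$
Hence (F4) yields
$$\|\rho_t\|_\infty\le Ct^{-\alpha},\qquad \int\rho_t^m\,dx\le\frac Cd\,t^{2\beta-1}. \tag{3.3}$$
Since Gaussians maximize entropy at given variance, the first bound implies $\operatorname{Var}(\rho_t)\ge c\,d\,t^{2\beta}$. By (3.1) and (3.3), $W_2^2(\rho_t,\rho_{t'})\le Ct^{2\beta}/d$ for $t\le t'\le2t$. Summing over dyadic intervals gives
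$$W_2(\rho_0,\rho_t)\le C\sqrt d\,t^\beta,\qquad W_2(\rho_1,\rho_\Lambda)\le C\frac{\log\Lambda}{\sqrt d}\quad(2\le\Lambda\le e^d). \tag{3.4}$$

We work with the time integrals
$$U_t(x)=\int_0^t\rho_r(x)^m\,dr,\qquad A_S(x)=\int_0^Sp_s(x)\,ds.$$
By (3.3), $U_t\in L^1$, and $\rho_t=\rho_0+\Delta U_t$ in distributions. The form of the heat kernel $\gamma_s$ gives
$$p_s\le(4\pi s)^{-d/2},\qquad p_{s'}\ge\tfrac12p_s\quad\text{for }s\le s'\le(1+1/d)s. \tag{3.5}$$
Finally, $(r,x)\mapsto t^\alpha\rho_{tr}(t^\beta x)$ is again a solution of mass one. This reduces our Wasserstein estimates for (1.1) to the case $t=1$.

### 3.2. A Lax–Oleinik formula

The key lemma replaces a stopping time by an independent random time that is only $O(d)$ times larger.

**Lemma 3.1.** *Let $k\ge1$, let $B_0=x$, and let $\tau$ be a bounded stopping time. There is a random variable $\tilde\tau\ge0$ with $\|\tilde\tau\|_{L^k}\le C_k\,d\,\|\tau\|_{L^k}$ such that, for all measurable $f\ge0$,*
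$$\mathbb E\int_0^\tau f(B_s)\,ds\le\mathbb E\int_0^{\tilde\tau}P_sf(x)\,ds.$$

*Proof.* We may assume $x=0$ and $\mathbb E\tau>0$. Let $G=\int_0^\infty\gamma_s\,ds$ be the Green function, and put $n=(d-2)/2\ge d/6$. Fix $y\ne0$ and set
$$r=|y|,\qquad L_s=\big(r/|y-B_s|\big)^{d-2}.$$
By the strong Markov property, the left side is the integral of $f(y)$ against $G(y)(1-\mathbb EL_\tau)$.

The function $s\mapsto\gamma_s(y)/G(y)$ is the density of $\zeta=r^2/(4\xi)$, where $\xi$ has the Gamma$(n)$ law. Taking $\zeta$ independent of $\tilde\tau$, it therefore suffices to prove, for every $y$,
$$1-\mathbb EL_\tau\le\mathbb P(\tilde\tau>\zeta). \tag{3.6}$$

We use two bounds on $\mathbb EL_\tau$. Since $\mathbb E|y-B_\tau|^2=r^2+2d\,\mathbb E\tau$, Jensen's inequality gives
$$\mathbb EL_\tau\ge\big(1+2d\,\mathbb E\tau/r^2\big)^{-n}. \tag{3.7}$$
For the second bound, let $\sigma$ be the first time at which $L=2$. The stopped process is a bounded martingale, so $1-\mathbb EL_\tau\le2\,\mathbb P(\sigma\le\tau)$. Before $\sigma$ we have $|y-B_s|\ge r/2$, and hence $\langle L\rangle_s\le32s/h$ with $h=r^2/d^2$. Also,
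$$\mathbb P(\sigma\le\tau)\le\mathbb P(\tau>h)+\mathbb E|L_{\sigma\wedge\tau\wedge h}-1|^{2k+2}.$$
The Burkholder–Davis–Gundy inequality now gives, with $C_0=C_0(k)$,
$$1-\mathbb EL_\tau\le C_0\,\psi(h),\qquad \psi(h):=\mathbb E\min\{1,\tau/h\}^{k+1}. \tag{3.8}$$

Put $s_1=e(18C_0+1)\,d\,\mathbb E\tau$ and define the law of $\tilde\tau$ by
$$\mathbb P(\tilde\tau>s)=\begin{cases}1,&s<s_1,\\ \min\{1,\,12C_0\,\psi(s/(3d))\},&s\ge s_1.\end{cases}$$
The moment bound follows from $\int_0^\infty kh^{k-1}\psi(h)\,dh=(k+1)\mathbb E\tau^k$.

Suppose first that $12C_0\psi(h)\le1$. The Paley–Zygmund inequality gives $\mathbb P(\xi\ge n/2)\ge1/12$, and on this event $\zeta\le3dh$. Thus $\mathbb P(\tilde\tau>\zeta)\ge C_0\psi(h)$, and (3.8) gives (3.6).

Otherwise, $\psi(h)\le\mathbb E\tau/h$ implies $r^2<12C_0d^2\,\mathbb E\tau$, so $4ns_1\ge e(r^2+2d\,\mathbb E\tau)$. Since $\mathbb P(\xi\le z)\le z^n/\Gamma(n+1)\le(ez/n)^n$, (3.7) yields
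$$\mathbb P(\zeta\ge s_1)\le\Big(\frac{er^2}{4ns_1}\Big)^n\le\mathbb EL_\tau .$$
As $\tilde\tau\ge s_1$, (3.6) follows again. ∎

Let $\kappa=(m-1)m^{-1-q}$, so that $\sup_{u\ge0}(au-u^m)=\kappa a^{1+q}$. Define
$$H_t(x)=\sup_{S\ge0}\big\{A_S(x)-c_t(S)\big\},\qquad c_t(S)=\kappa\,S^{1+q}t^{-q}.$$
At a maximizer $S>0$, the value $u=p_S(x)$ solves $u=(e^{mtu^{m-1}\Delta}\rho_0)(x)$. With $\partial_x$ in place of $\Delta$, this is the Lax–Oleinik formula [17] for $\partial_tu=\partial_xu^m$. The next theorem shows that it survives for diffusion.

**Theorem 3.2.** *There is $K=Cd^m\ge1$ such that, for all $\rho_0\in\mathcal P_2$, $t>0$ and $x\in\mathbb R^d$,*
$$H_t(x)\le U_t(x)\le H_{Kt}(x).$$
*The order $d^m$ is optimal.*

*Proof. Lower bound.* Fix $S,\varepsilon>0$ and put $a=S/t$. For $0<r<t$,
$$\frac d{dr}P_{\varepsilon+a(t-r)}U_r=P_{\varepsilon+a(t-r)}\big(\rho_r^m-a\rho_r+a\rho_0\big)\ge a\,p_{\varepsilon+a(t-r)}-\kappa a^{1+q}.$$
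Hence $P_\varepsilon U_t\ge\int_\varepsilon^{\varepsilon+S}p_s\,ds-c_t(S)$.

For $r>0$, the function $U_t-U_r$ is bounded and continuous, and its Laplacian is at most $\|\rho_t\|_\infty$. Applying $P_\varepsilon$ and letting $r\downarrow0$ gives $P_\varepsilon U_t\le U_t+\varepsilon\|\rho_t\|_\infty$ everywhere. Now let $\varepsilon\downarrow0$.

*Upper bound.* Let $u$ be the solution with a smooth datum $u_0$ as in (F3). Put $\bar U(t,\cdot)=\int_0^tu^m$, so that $\Delta\bar U=u-u_0$. Let $X$ be the diffusion started at $x$ with generator $a_v\Delta$, where $a_v=m\,u(t-v,X_v)^{m-1}$. The drift of $\bar U(t-v,X_v)$ is $\kappa a_v^{1+q}-a_vu_0(X_v)$, so
$$\bar U(t,x)=\mathbb E\int_0^t\big(a_vu_0(X_v)-\kappa a_v^{1+q}\big)\,dv.$$
By a time change, $X_v=B_{\int_0^va}$ for a Brownian motion $B$, and $\tau=\int_0^ta_v\,dv$ is a bounded stopping time. Jensen's inequality and Lemma 3.1 with $k=1+q$ give
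$$\bar U(t,x)\le\mathbb E\Big[\int_0^\tau u_0(B_s)\,ds-c_t(\tau)\Big]\le\mathbb E\Big[\int_0^{\tilde\tau}P_su_0(x)\,ds-c_{Kt}(\tilde\tau)\Big],$$
where $K^q=(C_kd)^{1+q}$, that is, $K=Cd^m$. This proves the upper bound for $u$.

For general data, fix $r,\eta>0$ and choose such a $u_0$ with $\rho_r+\eta\le u_0\le\rho_r+3\eta$. The identity $\rho_r=\rho_0+\Delta U_r$ gives $\int_0^SP_s\rho_r\,ds\le A_S+P_SU_r$. By comparison, for every $\varepsilon>0$,
$$\int_r^{r+t}\rho_v^m\,dv\le\sup_{S\ge0}\big\{A_{S\vee\varepsilon}+3\eta S-c_{Kt}(S)\big\}+(4\pi\varepsilon)^{-d/2}\|U_r\|_1.$$
Letting $\eta\downarrow0$ and then $r\downarrow0$ gives $U_t\le H_{Kt}+c_{Kt}(\varepsilon)$. Let $\varepsilon\downarrow0$.

*Optimality.* Take $\rho_0=\delta_0$ and $|x|=(1-1/d)R$, so that $U_1(x)>0$. By (3.2),
$$G(x)=\frac{|x|^2}{d(d-2)\,\omega_d|x|^d}\le Cd^{-1-q}.$$
With $\xi$ as in Lemma 3.1, Markov's inequality gives
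$$A_S(x)=G(x)\,\mathbb P\big(\xi\ge|x|^2/(4S)\big)\le Cd^{-1-q}S^{1+q}.$$
Thus $H_K(x)>0$ forces $K^{-q}\le Cd^{-1-q}$, that is, $K\ge cd^m$. ∎

**Corollary 3.3.** *The time at which the free boundary reaches $x$ satisfies*
$$K^{-1}T^*(x)\le\inf\{t>0:\rho_t(x)>0\}\le T^*(x):=\inf_{S>0}S^m\big(\kappa/A_S(x)\big)^{m-1}.$$
*If $A_1(x)<\infty$ and $S_t(x)$ is any maximizer in $H_t(x)$, then*
$$\frac{S_{t/2}(x)}{Cd}\le t\,\rho_t(x)^{m-1}\le C\,S_{2Kt}(x).$$

*Proof.* The first claim follows from Theorem 3.2 and (F2), since $H_t(x)>0$ exactly when $t>T^*(x)$. By (F2), $y(t)=t\rho_t(x)^{m-1}$ is nondecreasing, and $\rho_t^m=(y(t)/t)^{1+q}$. Therefore
$$c\,y(t)^{1+q}t^{-q}\le U_{2t}-U_t\le H_{2Kt}-H_t\le c_t(S_{2Kt}),$$
$$(2^q-1)\,c_t(S_{t/2})\le H_t-H_{t/2}\le U_t-U_{t/(2K)}\le CK^qy(t)^{1+q}t^{-q}.$$
It remains to use $K^q=Cd^{1+q}$. ∎

### 3.3. Error bounds in Wasserstein metric

By (3.4), a polynomial factor in time hardly moves the solution. We now show that any measure whose potential is correct up to such a factor is also close to the solution.

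**Proposition 3.4.** *Let $d\le\Lambda\le e^d$ and $\nu=\rho_0+\Delta g\in\mathcal P_2$. Suppose that almost everywhere*
$$0\le g\le U_\Lambda,\qquad g\ge A_S-\Lambda S\quad\text{for all }S>0.$$
*Then $W_2(\nu,\rho_1)\le C\log\Lambda/\sqrt d$.*

*Proof. Step 1: the difference of potentials.* Put $h=d^{-2}$ and $g_0=\min\{A_h,\Lambda\}$, so that $\|g_0\|_1\le d^{-2}$. Choose $t_0=\Lambda^{-C}$ so small that $c_{Kt_0}(S)\ge\Lambda S$ for all $S\ge h$. Then $A_S-c_{Kt_0}(S)\le g$ for $S\ge h$, while $A_S\le g+g_0$ for $S\le h$. Theorem 3.2 gives $U_{t_0}\le g+g_0$.

Hence $w=U_\Lambda-g$ satisfies
$$\rho_\Lambda-\nu=\Delta w,\qquad 0\le w\le\bar w+g_0,\qquad \bar w:=\int_{t_0}^\Lambda\rho_t^m\,dt.$$
By (3.3), the bound $\Lambda^{2\beta}\le C$, and (F2),
$$\|\bar w\|_1\le C\frac{\log\Lambda}d,\qquad \bar w\le\Lambda^C\rho_\Lambda^m. \tag{3.9}$$
Also $w\le U_\Lambda$, so $w$ vanishes outside the open set $\{\rho_\Lambda>0\}$. Since $\|w\|_\infty\le\Lambda^C$ and $\|\Delta\gamma_h\|_1\le d/h$, the smoothed measure $\tilde\nu=P_h\nu=P_h\rho_\Lambda-\Delta P_hw$ satisfies
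$$\|\tilde\nu\|_\infty\le\Lambda^C,\qquad W_2^2(\nu,\tilde\nu)\le2/d. \tag{3.10}$$

*Step 2: duality.* Let $\phi$ be a lower semicontinuous convex Brenier potential from $\rho_\Lambda$ to $\tilde\nu$, and let $\nabla^2\phi$ be its Alexandrov Hessian. We claim that
$$\int\phi\,d\nu+\int w\operatorname{tr}\nabla^2\phi\,dx\le\int\phi\,d\rho_\Lambda. \tag{3.11}$$
A cutoff argument gives $\int f\,d(\rho_\Lambda-\nu)=\int w\Delta f$ for smooth $f$ with bounded Hessian. Mollification and Fatou's lemma then give (3.11) for Lipschitz convex functions.

Apply this to $\phi_n(x)=\inf_y\{\phi(y)+n|x-y|\}$. These functions increase to $\phi$, and they eventually agree with $\phi$ near each point of $\{\rho_\Lambda>0\}$. Monotone convergence and Fatou's lemma prove (3.11).

Let $Y\sim\nu$ and $\tilde Y=Y+\sqrt{2h}\,Z\sim\tilde\nu$, where $Z$ is an independent standard Gaussian. Young's inequality gives $\phi^*(\tilde Y)\ge\tilde Y\cdot Y-\phi(Y)$. By Kantorovich duality and (3.11),
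$$\begin{aligned}\tfrac12W_2^2(\rho_\Lambda,\tilde\nu)&=\int\big(\tfrac12|x|^2-\phi\big)d\rho_\Lambda+\mathbb E\big[\tfrac12|\tilde Y|^2-\phi^*(\tilde Y)\big]\\&\le\frac1d+\int\big(\tfrac12|x|^2-\phi\big)\,d(\rho_\Lambda-\nu)\le\frac1d+\int w\,\big(d-\operatorname{tr}\nabla^2\phi\big)\,dx.\end{aligned}$$

*Step 3: the Jacobian.* The Monge–Ampère equation $\rho_\Lambda=\tilde\nu(\nabla\phi)\det\nabla^2\phi$ holds $\rho_\Lambda$-almost everywhere [20]. With (3.10), it gives
$$d-\operatorname{tr}\nabla^2\phi\le\min\{d,\,-\log\det\nabla^2\phi\}\le\min\{d,\,\log(\Lambda^C/\rho_\Lambda)\}.$$
The last expression is nonnegative for large $C$, so
$$\tfrac12W_2^2(\rho_\Lambda,\tilde\nu)\le\frac2d+\int\bar w\,\log(\Lambda^C/\rho_\Lambda)\,dx.$$
Split the integral at the level $\rho_\Lambda=\Lambda^{-C'}$. By (3.9), the part above this level is at most $C(\log\Lambda)^2/d$. The part below it is at most
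$$\Lambda^C\sup_{0<r<\Lambda^{-C'}}r^{m-1}\log(\Lambda^C/r)\le1/d$$
if $C'=C'(m)$ is large. Combining this with (3.10) and (3.4) finishes the proof. ∎

We apply the proposition to occupation densities of stopped Brownian motions. From now on $B_0\sim\rho_0$.

**Lemma 3.5.** *For all $s,\ell>0$, $\ \mathbb P(B_s\in dx,\ \tau_\ell<s)\le\ell\,dx$.*

*Proof.* Fix $0=r_0<r_1<\dots<r_k<s$. Let $z_i$ be the density of $B_{r_i}$ on the event that $p_{r_j}(B_{r_j})<\ell$ for some $1\le j\le i$, with $z_0=0$. Then $z_i=p_{r_i}$ where $p_{r_i}<\ell$, and $z_i=P_{r_i-r_{i-1}}z_{i-1}$ elsewhere. By induction $z_i\le\ell$, so $P_{s-r_k}z_k\le\ell$. As the grid increases to a dense set, the corresponding events increase to $\{\tau_\ell<s\}$. ∎

**Proposition 3.6.** *Let $\Lambda\ge d$, and let $\tau\le1$ be a stopping time with*
$$\mathbb P(B_s\in dx,\ \tau<s)\le\Lambda\,dx\qquad\text{for all }s>0. \tag{3.12}$$
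*Then*
$$W_2\big(\operatorname{Law}(B_\tau),\rho_1\big)\le C\frac{\log\Lambda}{\sqrt d}+\big(2d\,\mathbb E(\tau-\tau_{1/\Lambda})_+\big)^{1/2}.$$

*Proof.* Let $\tau'=\tau\wedge\tau_{1/\Lambda}$. The last term equals $\|B_\tau-B_{\tau'}\|_{L^2}$, so it suffices to treat $\nu=\operatorname{Law}(B_{\tau'})$.

Let $f_s$ be the density of $B_s$ on $\{\tau'>s\}$, and put $g=\int_0^1f_s\,ds$. Itô's formula gives $\nu=\rho_0+\Delta g$. By (3.12) and Lemma 3.5, for almost every $s>0$,
$$p_s-2\Lambda\le f_s\le p_s\mathbf 1_{\{p_s\ge1/\Lambda\}}.$$
The left inequality gives $g\ge A_S-2\Lambda S$.

For the upper bound on $g$, let $\sigma(x)$ be the last $s\in(0,1]$ with $p_s(x)\ge1/\Lambda$. Where there is none, $g=0$. Elsewhere, (3.5) and Theorem 3.2 give
$$g\le A_\sigma\le A_{(1+1/d)\sigma}-\frac{\sigma}{2d\Lambda}\le A_{(1+1/d)\sigma}-c_T\big((1+1/d)\sigma\big)\le U_T$$
for a suitable $T=\Lambda^C\ge2\Lambda$.

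If $T\le e^d$, apply Proposition 3.4 with $T$ in place of $\Lambda$. Otherwise $\log\Lambda\ge cd$, and the claim follows from $W_2(\nu,\rho_0)\le\sqrt{2d}$ and (3.4). ∎

**Theorem 3.7.** *Let $\nu_t=\operatorname{Law}(B_{\tau_\ell})$ with $\ell=t^{-\alpha}$. For every $\rho_0\in\mathcal P_2$ and $t>0$,*
$$W_2(\rho_t,\nu_t)\le C\,t^\beta\,\frac{\log d}{\sqrt d}.$$
*For $\rho_0=\delta_0$ and large $d$, the reverse inequality holds with a constant $c>0$.*

*Proof.* By scaling we may take $t=1$. By (3.5), $\tau_1\le1/(4\pi)$. Lemma 3.5 gives (3.12) with $\Lambda=d$, and $\tau_1\le\tau_{1/d}$. So Proposition 3.6 gives the upper bound.

Now let $\rho_0=\delta_0$. Since $\sup_s\gamma_s(x)=(R_0/|x|)^d$, the measure $\nu_1$ is supported in $\{|x|\le R_0\}$. Hence
$$W_2(\mathcal B_1,\nu_1)\ge\Big(\int|x|^2\mathcal B_1\Big)^{1/2}-R_0=R\big(1-O(1/d)\big)-R_0,$$
and (3.2) gives the lower bound. ∎

## 4. Numerical method

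### 4.1. A sampler for the porous medium equation

The stopping rule needs to be checked only on a geometric grid, and only roughly. We also let each particle carry a label $I\in\{1,\dots,N\}$ that tells it which heat flow to consult. We require probability measures $\pi^1,\dots,\pi^N$ such that the initial pair $(X,I)$ satisfies
$$X\sim\rho_0,\qquad \mathbb P(X\in\cdot\,,\ I=i)\le\pi^i. \tag{4.1}$$
One may always take $N=1$ and $\pi^1=\rho_0$. For a mixture, one may take the $\pi^i$ to be its components.

**Algorithm 1 (stopped heat flow sampler).** Given $t>0$, a tolerance $\lambda\ge1$ and $(X,I)$, put $s_{-1}=0$ and $s_j=t^{2\beta}d^{-2}(1+1/d)^j$. For $j=0,1,\dots$:

1. Set $X\leftarrow X+\sqrt{2(s_j-s_{j-1})}\,Z_j$, with $Z_j$ a fresh standard Gaussian.
2. Compute any $\hat p$ within a factor $\lambda$ of $P_{s_j}\pi^I(X)$.
3. If $\hat p<t^{-\alpha}$ or $s_j\ge t^{2\beta}/(4\pi)$, return $X$.

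**Theorem 4.1.** *Algorithm 1 takes at most $3d\log d$ steps, and the law $\nu$ of its output satisfies*
$$W_2(\nu,\rho_t)\le C\,t^\beta\,\frac{\log(N\lambda d)}{\sqrt d}.$$

*Proof.* Take $t=1$. The number $n_d$ of grid points is at most $3d\log d\le d^3$. The output is $B_\tau$ for a stopping time $\tau\le1$. Particles with label $i$ that stop at $s_j$ have density at most $\lambda$, by (4.1) and (3.5). Further heat flow preserves this bound, so (3.12) holds whenever $\Lambda\ge n_dN\lambda$.

It remains to show that the algorithm rarely stops late. Put $\delta=(n_dN\lambda d^2)^{-1}$. A particle with label $i$ continues at $s_j$ only in the set $\{P_{s_j}\pi^i\ge1/\lambda\}$, which has volume at most $\lambda$. So the probability of ever continuing while $p_{s_j}(B_{s_j})<\delta$ is at most $d^{-2}$. Outside this event, $\tau>\max\{\tau_{1/\Lambda},s_0\}$ implies one of the following:

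- (a) $\tau_{1/\Lambda}<s_0$ and $p_{s_0}(B_{s_0})\ge\delta$;
- (b) for some grid index $j$ and some $s\in[s_j,s_{j+1}]$, $\ p_{s_j}(B_{s_j})\ge\delta$ and $p_s(B_s)<1/\Lambda$.

The set $\{p_{s_0}\ge\delta\}$ has volume at most $1/\delta$. By Lemma 3.5, (a) has probability at most $1/(\Lambda\delta)$.

For (b), fix $j$ and condition on $B_{s_j}=x$ with $p_{s_j}(x)\ge\delta$. Put $v=\nabla\log p_{s_j}(x)$. Jensen's inequality under the conditional law of $B_0$ gives
$$s_j|v|^2\le\mathbb E\frac{|x-B_0|^2}{4s_j}\le\log\mathbb E\,e^{|x-B_0|^2/(4s_j)}=\log\frac{(4\pi s_j)^{-d/2}}{p_{s_j}(x)}\le\log\frac{d^d}{\delta}.$$
The function $\log p_{s_j}+|\cdot|^2/(4s_j)$ is convex, so
$$\frac{p_{s_j}(x)}{p_{s_j}(B_s)}\le Q_s:=\exp\Big(-v\cdot(B_s-x)+\frac{|B_s-x|^2}{4s_j}\Big).$$
The process $Q$ is a submartingale, and a Gaussian integral gives
$$\mathbb EQ_{s_{j+1}}=(1-1/d)^{-d/2}\exp\Big(\frac{s_j|v|^2}{d-1}\Big)\le\frac{2d^2}\delta.$$
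By (3.5), (b) forces $\sup Q_s\ge\Lambda\delta/2$. By Doob's inequality, this has probability at most $4d^2/(\Lambda\delta^2)$ for each $j$.

With $\Lambda=(N\lambda d)^C$ we conclude that $\mathbb E(\tau-\tau_{1/\Lambda})_+\le s_0+2d^{-2}=3d^{-2}$. Proposition 3.6 completes the proof. ∎

For mixtures of Gaussians with diagonal covariances and of uniform laws on boxes, step 2 needs $O(d)$ scalar evaluations. One sample then costs $O(d^2\log d)$ operations.

### 4.2. Potential and interaction energies

Consider $\mathcal F=\mathcal U+\mathcal E$, where
$$\mathcal E(\mu)=\int V\,d\mu+\frac12\iint J(x-y)\,d\mu(x)\,d\mu(y),\qquad b[\mu]=-\nabla V-\nabla J*\mu.$$
Assume that $V,J\in C^2$, that $J$ is even, and that $\sup\|\nabla^2V\|+2\sup\|\nabla^2J\|\le L$ in operator norm. In this subsection, $\rho_t$ denotes the WGF of $\mathcal F$, which solves $\partial_t\rho=\Delta\rho^m-\nabla\cdot(\rho\,b[\rho])$. By [2, Thm. 11.2.1], $\mathcal F(\rho_t)$ is nonincreasing, and for almost every $t$,
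$$\frac d{dt}W_2^2(\rho_t,\sigma)\le L\,W_2^2(\rho_t,\sigma)+2\mathcal F(\sigma)-2\mathcal F(\rho_t). \tag{4.2}$$

Fix $T>0$, and put $n=\lceil(d/\log d)^{2/5}\rceil$ and $h=T/n$. A particle carries a point $X\sim\rho_0$ and a measure $\pi$, initially $\pi=\rho_0$. Let $\nu_k$ be the law of $X$ after $k$ rounds, where round $k$ has two steps.

1. If $k>1$, apply the map $\mathrm{Id}+h\,b[\nu_{k-1}]$ to $X$, and push $\pi$ forward by it.
2. Run Algorithm 1 with $t=h$, tolerance $\lambda\le d^n$, and $\pi$ in place of $\pi^I$. If it stops at $s_j$, replace $\pi$ by $P_{s_j}\pi$.

Thus $\pi$ follows a *linear* evolution, run with the particle's own history of diffusion times.

**Theorem 4.2.** *Let $\rho_0\in\mathcal P_2$ and $M=\sqrt d+\|b[\rho_0]\|_{L^2(\rho_0)}$. With $C=C(m,L,T)$,*
$$\max_{1\le k\le n}W_2(\nu_k,\rho_{kh})\le CM\Big(\frac{\log d}d\Big)^{1/5}.$$

*Proof.* Write $\mu^+=(\mathrm{Id}+h\,b[\mu])_\sharp\mu$, and define $\mu_1=\Phi_h\rho_0$ and $\mu_{k+1}=\Phi_h\mu_k^+$. The map $X\mapsto b[\operatorname{Law}X](X)$ is $L$-Lipschitz in $L^2$. Hence $\mu\mapsto\mu^+$ is $(1+Lh)$-Lipschitz, and for $X\sim\mu$ and $Y\sim\sigma$,
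$$\big|\mathcal E(\sigma)-\mathcal E(\mu)+\mathbb E\,b[\mu](X)\cdot(Y-X)\big|\le\tfrac L2\,\mathbb E|X-Y|^2. \tag{4.3}$$

*Sampling error.* Label a particle by its stopping indices in the earlier rounds. There are at most $d^{3n}$ labels, and $\pi$ depends only on the label. Both steps of a round preserve the domination in (4.1). So Theorem 4.1 gives $W_2(\nu_{k+1},\Phi_h\nu_k^+)\le Cn\log d/\sqrt d$, and likewise in the first round. By (F1),
$$W_2(\nu_k,\mu_k)\le Cn^2\log d/\sqrt d. \tag{4.4}$$

*Splitting error.* Let $D_k=W_2(\mu_k,\Phi_{kh}\rho_0)$ and $b_k=\|b[\mu_k]\|_{L^2(\mu_k)}$. Then $D_1=0$ and $D_{k+1}\le D_k+hb_k$, while (3.4) gives $b_k\le CM+LD_k$. Hence $b_k\le CM$. By (3.3) and $n\le d$, we also have $h\,\mathcal U(\mu_k)\le C/d\le Ch^2M^2$.

Put $e_k=W_2(\mu_k,\rho_{kh})$ and $y(t)=W_2^2(\rho_t,\Phi_t\rho_0)$. Adding (4.2) to its analogue for $\Phi_t$ [2, Lemma 4.3.4] and using (4.3) gives
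$$y'\le Ly+2\mathcal E(\Phi_t\rho_0)-2\mathcal E(\rho_t)\le2Ly+CM\sqrt y.$$
Hence $e_1\le ChM$.

For $k\ge1$, let $f(t)=W_2^2(\rho_t,\mu_k)$ on $[kh,(k+1)h]$. By (4.2) and (4.3), $f'\le2Lf+CM\sqrt f+2\,\mathcal U(\mu_k)$, so $\max f\le C(e_k^2+h^2M^2)$. With $\sigma=\rho_{(k+1)h}$, integrating (4.2) gives
$$W_2^2(\mu_k,\sigma)\le e_k^2+Lh\max f+2h\big(\mathcal F(\mu_k)-\mathcal F(\sigma)\big).$$
On the other hand, (3.1) and (4.3), applied to an optimal coupling of $\mu_k$ and $\sigma$, give
$$e_{k+1}^2\le(1+Lh)\,W_2^2(\mu_k,\sigma)+2h\big(\mathcal F(\sigma)-\mathcal E(\mu_k)\big)+h^2b_k^2.$$
When these are added, the energies cancel except for $2h\,\mathcal U(\mu_k)$. Thus $e_{k+1}^2\le(1+Ch)e_k^2+Ch^2M^2$, and so $e_k\le CM/\sqrt n$. Adding (4.4) proves the theorem. ∎

If $V$ and $J$ are quadratic, then $b[\nu_k]$ is affine and depends only on the mean of $\nu_k$. Algorithm 1 preserves the mean, so this drift is explicit. For Gaussian mixture data, $\pi$ remains a Gaussian mixture of the same size, and the scheme has polynomial cost. For other potentials, the theorem reduces the problem to evaluating the mean field and the density of a linear evolution.

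### 4.3. Samples and point values are not enough

When initialized at the identity map, the algorithm of [15] accesses $\rho_0$ only through samples and point values. No efficient method of that kind is accurate for all data.

**Proposition 4.3.** *Let $d$ be large. Suppose that a randomized algorithm uses at most $n$ independent samples and point values of $\rho_0$. Suppose also that, for every smooth compactly supported density $\rho_0$, the law of its output is within $R_0/100$ of $\Phi_1\rho_0$ in $W_2$. Then $n\ge2^{d/2}/10$.*

*Proof.* Let $\pi$ be uniform on $\{|x|\le2R_0\}$, and let $\pi'$ be the empirical measure of $2^d$ independent points drawn from $\pi$. We separate their flows with the test function $f(x)=\min\{1,(|x|/R_0-2)_+\}$.

The density of $\pi$ is below one, so $\tau_1=0$ for this datum. Theorem 3.7 gives $\int f\,d\Phi_1\pi=o(1)$ as $d\to\infty$.

For the datum $\pi'$, the point $B_{\tau_1}$ lies within $R_0$ of an atom, so $|B_{\tau_1}|\le3R_0$. Moreover, $p_s(B_s)\ge2^{-d}\gamma_s(B_s-B_0)$. Hence $\tau_1$ is at least the stopping time for a Dirac mass at level $2^d$, which corresponds to $t^\beta=1/2$. Theorem 3.7 and (3.2) give $2d\,\mathbb E\tau_1\ge(\frac14-o(1))R_0^2$. Averaging over $\pi'$, we obtain $\mathbb E|B_{\tau_1}|^2\ge(4+\frac14-o(1))R_0^2$. Since $|x|^2\le(4+5f(x))R_0^2$ for $|x|\le3R_0$, Theorem 3.7 yields
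$$\mathbb E\int f\,d\Phi_1\pi'\ge\tfrac1{20}-o(1).$$

Now draw $k$ independent points from either $\pi$ or $\pi'$, and perturb each by an independent Gaussian of size $\varepsilon$. Let $\rho_0$ be the average of identical smooth bumps of radius $\eta$ at these centers. Let $\eta\to0$, then $k\to\infty$, then $\varepsilon\to0$. By (F1), the solution at time one converges in probability to $\Phi_1\pi$ or $\Phi_1\pi'$.

Reveal to the algorithm the centers of its samples. Consider the run in which point queries are answered using only the revealed bumps. Its queries are independent of the other Gaussian perturbations. So, with probability tending to one, they miss all other bumps, and this run agrees with the true one.

The revealed centers have the same law in both cases unless two come from the same atom of $\pi'$. In the limit, this has probability at most $n^22^{-d}$. Therefore $\frac1{20}-\frac2{100}-o(1)\le n^22^{-d}$. ∎

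## 5. Examples

In this section $\rho_t=\Phi_t\rho_0$ again. For mixtures, the stopping rule simplifies further. Let $\mathsf h(f)=-\int f\log f$ denote differential entropy.

**Corollary 5.1.** *Let $\rho_0=\sum_{i=1}^Nw_i\pi^i$ be a mixture of measures in $\mathcal P_2$. Then*
$$W_2\Big(\rho_t,\ \sum_iw_i\,\Phi_t\pi^i\Big)\le C\,t^\beta\,\frac{\log(Nd)}{\sqrt d}.$$
*If each $\pi^i$ is log-concave and $s^i=\inf\{s>0:\mathsf h(P_s\pi^i)>\alpha\log t\}$, then*
$$W_2\Big(\rho_t,\ \sum_iw_i\,P_{s^i}\pi^i\Big)\le C\,t^\beta\Big(\sqrt{\log d}+\frac{\log N}{\sqrt d}\Big).$$

*Proof.* Take $t=1$ and run Algorithm 1 with the components as labels. The output law is the mixture of the output laws for the separate data $\pi^i$. Theorem 4.1 and the convexity of $W_2^2$ give the first bound.

For the second bound it now suffices to treat one log-concave $\pi$, with entropy time $s^*$. Bobkov and Madiman [7] proved that if $X$ has a log-concave density $f$, then
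$$\mathbb P\big(|\log f(X)+\mathsf h(f)|\ge r\sqrt d\big)\le3e^{-cr^2},\qquad0\le r\le2\sqrt d,$$
with a universal $c$. We may assume that $d$ is large, since (3.4) covers bounded $d$.

Take $\log\lambda=C\sqrt{d\log d}$. In step 2, use $\hat p=e^{-\mathsf h(P_{s_j}\pi)}$ whenever this is within a factor $\lambda$ of the true value, and use the true value otherwise. With probability at least $1-d^{-2}$, the algorithm then stops at the first grid point $\bar s$ with $\mathsf h(P_{\bar s}\pi)>0$. Its output is therefore within $\sqrt{2/d}$ of $P_{\bar s}\pi$.

Entropy increases along the heat flow, so $0\le\sqrt{\bar s}-\sqrt{s^*}\le1/d$. Hence $W_2(P_{\bar s}\pi,P_{s^*}\pi)\le\sqrt{2/d}$, and Theorem 4.1 finishes the proof. ∎

No separation of the components is required.

**Example 5.2 (Gaussian and uniform mixtures).** Fix $N$. Up to an error $Ct^\beta\sqrt{\log d}$,
$$\Phi_t\Big(\sum_iw_i\,\mathcal N(\mu_i,\sigma_i^2I)\Big)\approx\sum_iw_i\,\mathcal N\Big(\mu_i,\ \max\Big\{\sigma_i^2,\frac{t^{2\beta}}{2\pi e}\Big\}I\Big).$$
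Narrow components spread at a common rate, whatever their weights. Wide components wait until the common variance reaches their own. A component that is uniform on $[-1,1]^d$ has entropy $d\log2$, so to the same accuracy it stays in place while $t^\beta\le2$. These are the two types of mixture data in [15, §5.2].

**Example 5.3 (a benchmark for PWGF).** Let $\rho_0=\mathcal N(0,\theta_0^2I)$ with $2\pi e\,\theta_0^2\le1$. Apply PWGF, $\dot\theta=-\widehat G^{-1}F'(\theta)$, to the dilations $T_\theta(z)=\theta z$ of a standard Gaussian. With $y=2\pi\theta^2$, the pullback metric is $\widehat G=d$ and the energy is $F=q\,m^{-d/2}y^{-d(m-1)/2}$. Integration gives
$$y(t)^{1/(2\beta)}=y(0)^{1/(2\beta)}+2\pi t\,m^{-d/2}/\beta.$$
Thus $y(1)\to m^{-q}$ as $d\to\infty$, whereas Example 5.2 gives the smaller value $1/e$. For this family, PWGF with the exact energy has an error of order $\sqrt d$, although the family contains a measure within $C\sqrt{\log d}$ of the solution.

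## 6. Discussion

In high dimensions, a polynomial change in density corresponds to a relative change of only $O(\log d/d)$ in length. The nonlinearity therefore acts as a switch, and the linear heat flow determines accurately enough when the switch turns off. This holds for every initial measure in $\mathcal P_2$.

The error in (1.2) does not vanish at fixed $d$, and we have not tracked how the constants depend on $m$. In moderate dimensions, the formula may be most useful as an initialization for methods such as PWGF. The exponent $1/5$ in Theorem 4.2 comes from splitting and is probably not optimal. The regime $m-1\asymp1/d$, in which the diffusivity varies gradually with the entropy per coordinate, remains open.
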